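\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\tr}{\tilde r}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Consistency and inconsistency of S- and MM-estimators of accelerated failure time regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The S- and MM-estimators of Salibian-Barrera and Yohai are used as starting points for robust regression with censored responses, and their $n^{1/2}$-consistency has remained a conjecture. In this paper, we study the conjecture for the bisquare loss, smooth strictly log-concave errors (which include the generalized log-gamma family), covariates with finite variance, and continuous censoring times with unbounded upper support. We prove it under a monotonicity condition on the censoring hazard and a bound on the censoring fraction. In particular, it holds for one continuous covariate, or any number of Gaussian covariates, whenever the log censoring time is independent of the covariates, has an increasing hazard rate, and censors less than half of the responses. We also prove it for any nondegenerate design when the censoring fraction is below a threshold that depends on the model. Finally, we show that the conjecture is false in general. There are models with normal errors, one bounded covariate and an arbitrarily small fraction of independent censoring in which both estimators are inconsistent, whichever solution of the defining equation is chosen.
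\end{abstract}

\section{Introduction}
\label{SecIntroduction}
Accelerated failure time (AFT) models are linear models for a log duration that may be right censored. \citet{salibian2008} extended S-estimators \citep{rousseeuw1984} and MM-estimators \citep{yohai1987} to these models. Given a candidate slope $\bbe$, they impute the censored residuals from the Kaplan-Meier (KM) distribution and regress the imputed residuals on the covariates with an S-estimator. This gives a correction $\hat\bga_n(\bbe)$, and the estimate is the candidate whose correction is smallest. The estimators need no parametric error model and resist high leverage outliers.

Their consistency has not been established. \citet[Section 4]{salibian2008} show that the correction tends to zero at the true slope, and that a version with known scale has a well behaved sequence of approximate solutions. They state that they could not prove that the correction stays away from zero at the other slopes. \citet{agostinelli2017} use the MM-estimator as the first step of a robust procedure for generalized log-gamma (GLG) regression. Their proof of full efficiency requires this step to be $n^{1/2}$-consistent, which they leave as a conjecture.

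Imputation from the KM distribution of the residuals goes back to \citet{buckley1979}; see \citet{james1984} and \citet{lai1991} for the least squares case. \citet{ritov1990} treated general scores and showed that the estimating functions are weighted log-rank statistics. \citet{satten2026} give a recent version for R-estimators. The closest global result known to us is that of \citet{ying1993}, who proved consistency of rank estimators for errors with an increasing failure rate. An argument of that kind needs a log-rank weight of constant sign, as produced by a monotone score. The score of an S-estimator redescends, and its weight changes sign.

In this paper, we show that the conjecture is false in general, and we prove it for a large class of models with smooth strictly log-concave errors. The positive result rests on a new monotonicity property of the risk set, which removes the need for a weight of constant sign. It applies to one continuous covariate and to Gaussian covariates of any dimension, under independent censoring from the usual parametric families, at any censoring fraction below $1/2$. This bound cannot be raised. For other designs we prove the conjecture when censoring is sufficiently light. The counterexample has normal errors, no outliers, and a censoring fraction as small as desired.

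Section \ref{SecEstimators} defines the model and the estimators. Section \ref{SecConsistency} presents the consistency results and Section \ref{SecCounter} the counterexample. Section \ref{SecConclusions} contains concluding remarks. The formal statements and their proofs are collected in the Appendix.

\section{The S- and MM-estimators for censored observations}
\label{SecEstimators}

\subsection{The model}
We consider the model
\begin{equation*}
y=\bbe_0^\top\bx+u,\qquad \bx\in\mathbb{R}^p,
\end{equation*}
where the intercept and the scale are absorbed in the error $u$. We observe $n$ independent copies of $(y^*,\bx,\delta)$, where $y^*=\min(y,c)$, $c$ is the censoring time and $\delta=I(y\le c)$. The censoring fraction is $\pi=P(\delta=0)$. We use the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The error is independent of $(\bx,c)$. Its density is $f=\exp(\ell)$, where $\ell$ is twice continuously differentiable on $\mathbb{R}$ and $\ell''<0$.
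\item\label{A2} $E\|\bx\|^2<\infty$ and $q=\sup_{a,\,\bth\ne\bz}P(\bth^\top\bx=a)<1$.
\item\label{A3} Given $\bx$, the distribution of $c$ is continuous, and $P(c>t|\bx)>0$ for all $t$.
\item\label{A4} $\pi<(1-q)/(2+2q)$.
\end{enumerate}
Every $GLG(\mu,\sigma,\lambda)$ error satisfies \ref{A1}, since $\ell''(t)=-\sigma^{-2}e^{\lambda(t-\mu)/\sigma}$. When $\bx$ has a density, \ref{A4} reads $\pi<1/2$. In general it is weaker than $\pi+q<1/2$, the condition under which the breakdown bound of \citet{salibian2008} is asymptotically positive.

\subsection{The estimators}
\label{SecDef}
Let $r_i=y_i^*-\bbe^\top\bx_i$ and let $\hat S$ be the KM survival function of these residuals, the largest one being treated as uncensored. Choose $i$ at random and put $\bx=\bx_i$. If $\delta_i=1$ put $\tr=r_i$; otherwise draw $\tr$ from the KM distribution conditioned to exceed $r_i$. Let $H_{n,\bbe}$ be the distribution of $(\tr,\bx)$ and $E_{n,\bbe}$ the corresponding expectation. By self-consistency, $\tr$ has the KM distribution.

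Let $\rho(t)=1-\max(0,1-t^2)^3$ be the bisquare function, $\psi=\rho'$, and
\begin{equation*}
Q_{n,\bbe}(a,\bga,s)=E_{n,\bbe}\,\rho\left(\frac{\tr-a-\bga^\top\bx}{s}\right).
\end{equation*}
An \textit{S-fit} $(\hat a_n(\bbe),\hat\bga_n(\bbe),\hat s_n(\bbe))$ is a triple with the smallest $s$ subject to $Q_{n,\bbe}\le1/2$. If there are several, any of them may be used. The \textit{S-estimator} $(\tilde\mu,\tilde\bbe)$ solves $\hat a_n(\bbe)=\mu$ and
\begin{equation}
\hat\bga_n(\bbe)=\bz.\label{equS}
\end{equation}
Since a solution may not exist, it is defined more generally by minimizing a positive definite quadratic form in the correction $(\hat a_n(\bbe)-\mu,\hat\bga_n(\bbe))$. We assume that the condition number of the form is bounded in probability. Our consistency results also cover any approximate minimizer whose correction is $O_p(n^{-1/2})$.

Fix $k\ge1$. The \textit{MM-estimator} is $\bar\bbe=\tilde\bbe+\bar\bga$, where $(\bar a,\bar\bga)$ is any local minimum of $Q_{n,\tilde\bbe}(\cdot,\cdot,k\hat s_n(\tilde\bbe))$ whose value does not exceed the value at $(\tilde\mu,\bz)$. When $\pi+q\ge1/2$ we require a global minimum. The conjecture is that
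\begin{equation}
n^{1/2}(\tilde\bbe-\bbe_0)=O_p(1)\quad\text{and}\quad n^{1/2}(\bar\bbe-\bbe_0)=O_p(1).\label{equRootn}
\end{equation}

\subsection{The limit distribution of the imputed residuals}
Throughout, $\bb=\bbe-\bbe_0$, $z=\bb^\top\bx$, $r=y^*-\bbe^\top\bx$, and $S$ is the survival function of $u$. Put $K(t,\bx)=P(c-\bbe^\top\bx>t|\bx)$ and
\begin{equation*}
R(t)=E[K(t,\bx)S(t+z)],\qquad N(t)=E[K(t,\bx)f(t+z)].
\end{equation*}
Thus $R(t)=P(r>t)$, and $N$ is the subdensity of the uncensored residuals. The limit of the KM estimator is the distribution $\bar F=1-\bar S$ with hazard rate $\bar h=N/R$. It may have mass at $+\infty$, where we put $\rho=1$ and $\psi=0$. Imputation from $\bar F$ defines $H_{\bbe}$, $E_{\bbe}$ and $Q_{\bbe}$. At $\bbe_0$ we have $\bar S=S$, and $H_{\bbe_0}$ is the distribution of $(u,\bx)$.

An S-fit of $H_{\bbe}$ is a triple with $Q_{\bbe}(a,\bga,s)=\min Q_{\bbe}(\cdot,\cdot,s)=1/2$. We call $\bbe$ a \textit{root} if $H_{\bbe}$ has an S-fit with $\bga=\bz$. The main question is whether there are roots other than $\bbe_0$.

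\section{Consistency of the estimators}
\label{SecConsistency}

\subsection{The case of a monotone censoring hazard}
We consider the following condition.
\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} For every $\bbe\ne\bbe_0$, the distribution of $c-\bbe^\top\bx$ given $z$ has a hazard rate $g(t,z)$ which, for each $t$, is monotone in $z$.
\end{enumerate}
Suppose that $c=\bal^\top\bx+v$, where $v$ is independent of $\bx$ and has a positive log-concave survival function, that is, a nondecreasing hazard rate. This allows exponential, Weibull, gamma, lognormal, log-logistic and generalized gamma censoring on the original time scale, with any shape parameter. Censoring independent of the covariates corresponds to $\bal=\bz$. Then \ref{B1} holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $p=1$ and the covariate has any distribution;
\item $p$ is arbitrary and $\bx$ is Gaussian;
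\item $p$ and the distribution of $\bx$ are arbitrary and $\bal=\bbe_0$.
\end{enumerate}
Indeed, in each case $c-\bbe^\top\bx=v+v'-k'z$, where $k'$ is a constant and $v'$ is a normal variable, possibly degenerate, independent of $(v,z)$. Convolution preserves log-concavity \citep{prekopa1973}, so $v+v'$ has a nondecreasing hazard rate $g_0$, and $g(t,z)=g_0(t+k'z)$.

In Theorem \ref{TeoMonotone} of the Appendix we prove that, under \ref{A1}-\ref{A4} and \ref{B1}, there are constants $\kappa,C>0$ and variables $\zeta_n=O_p(n^{-1/2})$ such that, with probability tending to one,
\begin{equation}
\kappa\|\bbe-\bbe_0\|-\zeta_n\le\|\hat\bga_n(\bbe)\|\le C\|\bbe-\bbe_0\|+\zeta_n\label{equTwoSided}
\end{equation}
for all $\bbe\in\mathbb{R}^p$, and that (\ref{equRootn}) holds. In these models, the assumption on the initial estimator made by \citet[Assumption D1 of the arXiv version]{agostinelli2017} is therefore satisfied. Remark \ref{RemHalf} shows that (\ref{equTwoSided}) fails in fully Gaussian models with $\pi$ arbitrarily close to $1/2$ from above.

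The proof studies the function
\begin{equation}
D(t)=R(t)\left\{E[z\,|\,r=t,\delta=1]-E[z\,|\,r>t]\right\}.\label{equD}
\end{equation}
Increasing failure rate of the errors gives $D\ge0$. We show that, under \ref{B1}, $D$ is also strictly decreasing. At a root $\bbe\ne\bbe_0$, the slope equation would say that the integral of $D'$ against a nonnegative, nonzero function vanishes, which is impossible.

\subsection{The case of light censoring}
In Theorem \ref{TeoLight} of the Appendix we drop \ref{B1}. For every distribution of $u$ and $\bx$ satisfying \ref{A1}-\ref{A2} there is $\pi_0>0$ such that (\ref{equRootn}) and (\ref{equTwoSided}) hold whenever \ref{A3} is satisfied and $\pi<\pi_0$. The censoring time may depend on the covariates in any way, and the design may contain indicator variables.

\section{A counterexample}
\label{SecCounter}
The threshold $\pi_0$ cannot be chosen independently of the design. Let $u$ and $u'$ be standard normal, $U$ uniform on $[-1,1]$, and $B$ Bernoulli with mean $\ve$. Let $J$ take the values $2$, $L/2$ and $L+\tau$ with probabilities $\ve$, $1-2\ve$ and $\ve$. All five variables are independent. We put
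\begin{equation}
x=U+LB,\qquad y=x+u,\qquad c=J+u'.\label{equExample}
\end{equation}
Thus $\beta_0=1$, the covariate is bounded and has a density, and $c$ is a normal mixture independent of $(x,u)$. For large $L$ we have $\pi\le3\ve$. We call an observation \textit{central} if $B=0$ and \textit{remote} if $B=1$.

In Theorem \ref{TeoCounter} of the Appendix we prove that, given $k\ge1$ and $\eta>0$, the parameters can be chosen so that $\pi<\eta$ and, for some $d_0>0$ and all large $n$,
\begin{equation}
P\left(\,|\tilde\beta-\beta_0|\ge d_0\ \text{ and }\ |\bar\beta-\beta_0|\ge d_0\,\right)\ge1-\eta,\label{equIncons}
\end{equation}
whichever exact minimizer and whichever local minimum are selected.

The mechanism is as follows. Take a slope slightly smaller than $1$. Most remote observations are censored far below the candidate line. They are imputed around that line, and so they support it. The other remote observations have huge residuals and are rejected by $\psi$, but they remain in the risk set and deflate the KM hazard. This distorts the imputation of the central observations, more so for larger $U$, because these are censored more often. The distortion pulls the slope down and balances the usual attraction towards $\beta_0$, which creates a false root $\beta_*$. The distance from $\beta_*$ to $1$ stays bounded below as $L\to\infty$, so the false line misses the remote group by arbitrarily many standard deviations.

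The false root appears for every $\tau$ in a bounded interval. We use $\tau$ to ensure that (\ref{equS}) has no exact solution near $\beta_0$, while it does have one near $\beta_*$. Approximate solutions near $\beta_0$ still exist, in agreement with the local result of \citet{salibian2008}.

\section{Concluding remarks}
\label{SecConclusions}
We have shown that the S- and MM-estimators for censored regression need not be consistent, even with normal errors and very light independent censoring. Under \ref{A1}-\ref{A4} they are $n^{1/2}$-consistent if the censoring hazard satisfies \ref{B1}, or if censoring is light enough for the given model. The counterexample satisfies \ref{A1}-\ref{A4}, so some additional condition is necessary.

Condition \ref{B1} is sufficient but not necessary, and the threshold $\pi_0$ is not explicit. In particular, our results cover the design simulated by \citet{agostinelli2017}, with one normal and one binary covariate, only for light censoring. Censoring times with bounded support are excluded by \ref{A3}.

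\appendix
\section{Appendix}
Subsection \ref{AppCons} proves the consistency results and subsection \ref{AppIncons} analyzes the counterexample. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $P_n$ is the empirical measure. Probabilities are outer or inner probabilities where measurability is not evident.

\subsection{Consistency of the S- and MM-estimators}
\label{AppCons}

\begin{theorem}\label{TeoMonotone}
Assume \ref{A1}-\ref{A4} and \ref{B1}. Then $\bbe_0$ is the only root. With probability tending to one, (\ref{equTwoSided}) holds for all $\bbe\in\mathbb{R}^p$. The S- and MM-estimators of Section \ref{SecDef} satisfy (\ref{equRootn}).
\end{theorem}

\begin{theorem}\label{TeoLight}
Assume \ref{A1}-\ref{A2}. There is $\pi_0>0$, depending only on the distributions of $u$ and $\bx$, such that the conclusions of Theorem \ref{TeoMonotone} hold whenever \ref{A3} is satisfied and $\pi<\pi_0$.
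\end{theorem}

The proofs require some notation and six lemmas, in which \ref{A1}-\ref{A3} are assumed. The density $f$ is bounded and unimodal, so $f'$ is integrable. Let $h=f/S$ and
\begin{equation*}
A(t)=S(t)\ell'(t)+f(t)=\int_t^\infty\{\ell'(t)-\ell'(v)\}f(v)\,dv>0 .
\end{equation*}
Then $A'=S\ell''<0$ and $h'=hA/S>0$. Given $(a,s)$, put
\begin{equation*}
\chi(t)=\psi\left(\frac{t-a}{s}\right),\qquad e(t)=\frac{1}{\bar S(t)}\int_t^\infty\chi\,d\bar F,\qquad w=\chi-e .
\end{equation*}
Note that $e'=-w\bar h$, and that $w$ is bounded and vanishes for $t\ge a+s$. Let $\Psi(\bbe,a,s)$ and $\Psi_n(\bbe,a,s)$ be the covariances of $\bx$ and $\chi(\tr)$ under $H_{\bbe}$ and $H_{n,\bbe}$. If $(a,\bz,s)$ is an S-fit of $H_{\bbe}$, then $E_{\bbe}\chi(\tr)=0$ and $\Psi=\bz$.

The first lemma is a population form of the representation of \citet{ritov1990}.

\begin{lemma}\label{LemScore}
Under $H_{\bbe}$, the distribution of $\tr$ is $\bar F$ and
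\begin{equation}
E_{\bbe}[\chi(\tr)|\bx]=e(-\infty)+\int w(t)K(t,\bx)\{f(t+z)-\bar h(t)S(t+z)\}\,dt.\label{equCond}
\end{equation}
Hence $\Psi=\int w\bG\,dt$, where $\bG(t)=E[\bx K\{f(t+z)-\bar hS(t+z)\}]$. If $E_{\bbe}\chi(\tr)=0$, then $e$ is positive on $(a-s,a+s)$ and zero elsewhere.
\end{lemma}

\begin{proof}
The imputed score of an observation is
\begin{equation*}
\xi=\delta\chi(r)+(1-\delta)e(r)=\delta w(r)+e(-\infty)-\int_{-\infty}^rw\bar h\,dt.
\end{equation*}
Taking expectations given $\bx$ yields (\ref{equCond}). The integral in (\ref{equCond}) has mean zero, because $N=\bar hR$. This gives the formula for $\Psi$ and shows that $E_{\bbe}\chi(\tr)=\int\chi\,d\bar F$. The argument applies to any continuous $\chi$ with compact support, so $\tr$ has distribution $\bar F$. Finally, $\chi$ is negative on $(a-s,a)$ and positive on $(a,a+s)$, and $\bar F$ has a positive density. For $t\ge a$ use $e\bar S=\int_t^\infty\chi\,d\bar F$, and for $t<a$ use $e\bar S=-\int_{-\infty}^t\chi\,d\bar F$.
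\end{proof}

\begin{lemma}\label{LemSign}
Assume \ref{B1} and $\bbe\ne\bbe_0$. Then the function (\ref{equD}) is locally absolutely continuous and $D'<0$ almost everywhere. If $E_{\bbe}\chi(\tr)=0$, then $\bb^\top\Psi<0$.
\end{lemma}

\begin{proof}
In this proof $K$ is the survival function of $c-\bbe^\top\bx$ given $z$, so that $\partial_tK=-gK$. Let $E_r$ and $E_f$ denote expectations over $z$ with weights $KS(t+z)/R$ and $Kf(t+z)/N$. Put $m=E_fz$. Then $D=R(m-E_rz)$ and $\bb^\top\bG=\bar hD$.

The functions $KS(t+z)$ and $Kf(t+z)$ are absolutely continuous in $t$, with total variation bounded uniformly in $z$. By Fubini's theorem, $D$ is locally absolutely continuous and we may differentiate under the expectations for almost every $t$. We obtain
\begin{equation*}
m'=E_f[(z-m)\{\ell'(t+z)-g\}],\qquad mR'-(R\,E_rz)'=R\,E_r[g\,(z-m)].
\end{equation*}
The density of $E_f$ with respect to $E_r$ is $\phi(z)=h(t+z)/\bar h(t)$. Therefore
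\begin{equation}
D'/R=E_f[(z-m)\ell'(t+z)]+E_r[g\,\Xi],\qquad \Xi(z)=(z-m)\{1-\phi(z)\}.\label{equDprime}
\end{equation}
The first term is negative, since $\ell'$ is strictly decreasing and $z$ is not degenerate.

A nonnegative monotone function is a mixture of indicators of half-lines. To prove that the second term is not positive, it is thus enough to show that $E_r[I_M\Xi]\le0$ for every half-line $M$. The function $\phi$ is continuous and strictly increasing with $E_r\phi=1$, so $\phi(z_1)=1$ for some $z_1$. We have $\Xi\ge0$ on the interval with endpoints $z_1$ and $m$, and $\Xi\le0$ outside it. Hence $E_r[I_M\Xi]$ does not decrease if $M$ is replaced by the empty set, when $M$ misses this interval, or otherwise by the smallest half-line of the same direction that contains the interval. We may therefore suppose that the endpoint of $M$ is $m$ or $z_1$.

If the endpoint is $m$, then $(z-m)I_M$ is nondecreasing, and $E_r[I_M\Xi]$ is minus its $E_r$-covariance with $\phi$. If the endpoint is $z_1$, then $(1/\phi-1)I_M$ is nonincreasing, and $E_r[I_M\Xi]$ is its $E_f$-covariance with $z$. In both cases the result is at most zero. Thus $D'<0$ almost everywhere. By Lemma \ref{LemScore},
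\begin{equation*}
\bb^\top\Psi=\int w\bar hD\,dt=-\int e'D\,dt=\int eD'\,dt<0 .
\end{equation*}
\end{proof}

\begin{lemma}\label{LemUniform}
Let $\bbe$ range over a compact set, $T<\infty$ and $Ev(\bx)^2<\infty$. Then
\begin{equation*}
\sup_{\bbe,\;t\le T}\left|E_{n,\bbe}[v(\bx)I(\tr>t)]-E_{\bbe}[v(\bx)I(\tr>t)]\right|
\end{equation*}
is $O_p(n^{-1/2})$ and tends to zero a.s. Uniformly on compact sets of $(\bbe,a,\bga,\log s)$, we have $\Psi_n-\Psi=O_p(n^{-1/2})$, and $Q_{n,\bbe}$ and its derivatives of order at most two in $(a,\bga,s)$ converge a.s.\ to those of $Q_{\bbe}$. These limits are jointly continuous.
\end{lemma}

\begin{proof}
Let $Z_n(v)$ be the supremum of $|(P_n-P)[vI(r\le t,\delta=j)]|$ over $(\bbe,t,j)$. The indicators form a Vapnik-Chervonenkis class. Therefore $Z_n(v)\to0$ a.s.\ and
\begin{equation}
EZ_n(v)\le Cn^{-1/2}(Ev^2)^{1/2},\label{equVC}
\end{equation}
where $C$ depends only on $p$ \citep[Theorems 2.4.3, 2.6.7 and 2.14.1]{vaart1996}. Put $R_n(t)=P_n(r\ge t)$. Since $R(T)$ is positive and continuous in $\bbe$, the monotone function $1/R_n$ is eventually bounded on $t\le T$. Almost surely at most $p+1$ residuals are tied, whatever $\bbe$ is, so
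\begin{equation*}
-\log\hat S(t)=P_n[\delta I(r\le t)/R_n(r)]+O(1/n).
\end{equation*}
Integration by parts gives
\begin{equation}
\sup_{\bbe,\;t\le T}|\hat S(t)-\bar S(t)|\le C\{Z_n(1)+1/n\},\label{equKM}
\end{equation}
where $C$ depends only on $p$ and $\inf_{\bbe}R(T)$. Next,
\begin{equation*}
E_{n,\bbe}[vI(\tr>t)]=P_n[vI(r>t)]+\hat S(t)P_n[v(1-\delta)I(r\le t)/\hat S(r)],
\end{equation*}
and the same formula holds in the population. Another integration by parts proves the first assertion. Since $r$ has a continuous distribution, $P[vI(r\le t,\delta=j)]$ is continuous in $\bbe$, uniformly in $t$. The same estimates then show that $E_{\bbe}[vI(\tr>t)]$ is continuous in $\bbe$.

The assertion on $\Psi_n$ follows from $\chi(\tr)=\int\chi'(t)I(\tr>t)\,dt$. Taking for $v$ the indicators of countably many orthants, we see that a.s.\ $H_{n,\bbe_n}\to H_{\bbe}$ weakly on $(-\infty,\infty]\times\mathbb{R}^p$ whenever $\bbe_n\to\bbe$. The integrands defining $Q$ and its derivatives are continuous and bounded by $C(1+\|\bx\|^2)$, which is uniformly integrable under the empirical distributions. This proves the rest.
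\end{proof}

Define $W(a,\bth,s)=1-E\rho((u-a-\bth^\top\bx)/s)$ and $\omega(s)=\max_aW(a,\bz,s)$. The function $\omega$ increases continuously from $0$ to $1$. Let $s_0$ solve $\omega(s_0)=1/2$.

\begin{lemma}\label{LemBounded}
(i) The only stationary point of $W(\cdot,\cdot,s)$ is its maximum, which has the form $(a_s^*,\bz)$, and $E\psi'((u-a_s^*)/s)>0$. The only S-fit of $H_{\bbe_0}$ is $(a_0,\bz,s_0)$, where $a_0=a^*_{s_0}$.

(ii) Assume \ref{A4}. Almost surely for large $n$ and all $\bbe$, S-fits of $H_{n,\bbe}$ and $H_{\bbe}$ exist, and $(a,\bga+\bb,\log s)$ stays in a fixed compact set. Every limit of S-fits of $H_{n,\bbe_n}$ or $H_{\bbe_n}$, with $\bbe_n\to\bbe$, is an S-fit of $H_{\bbe}$.
\end{lemma}

\begin{proof}
(i) Let $W_s(v)=W(v,\bz,s)$. Then $sW_s'(v)=\int\psi(t/s)f(t+v)\,dt$. At a zero of $W_s'$,
\begin{equation*}
sW_s''(v)=\int\psi(t/s)\{\ell'(t+v)-\ell'(v)\}f(t+v)\,dt<0 .
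\end{equation*}
So there is a single zero $a_s^*$, and $E\psi'((u-a_s^*)/s)=-s^2W_s''(a_s^*)>0$. The derivative of $W$ at $(a,\bth)$ in the direction $(a-a_s^*,\bth)$ is $E[(a+\bth^\top\bx-a_s^*)W_s'(a+\bth^\top\bx)]$. By \ref{A2}, it is negative unless $(a,\bth)=(a_s^*,\bz)$. Finally, $Q_{\bbe_0}=1-W$.

(ii) For an uncensored observation, $\tr-\bga^\top\bx=u-(\bga+\bb)^\top\bx$. By the uniform law of large numbers for slabs in $(u,\bx)$,
\begin{equation}
\sup_{\bbe,a,\bga,s}|1-Q_{n,\bbe}(a,\bga,s)-W(a,\bga+\bb,s)|\le\pi+o(1)\quad\text{a.s.},\label{equClose}
\end{equation}
and the same holds for $Q_{\bbe}$ with bound $\pi$. If $(a,\bth)\to\infty$ with a convergent direction, then $|a+\bth^\top\bx|\to\infty$ outside a set of probability at most $q$. Hence
\begin{equation}
\limsup_{\|(a,\bth)\|\to\infty}W(a,\bth,s)\le q\,\omega(s).\label{equInfinity}
\end{equation}
By \ref{A4} we can choose $s_1<s_2$ with $\omega(s_1)<1/2-\pi$, $\omega(s_2)>1/2+\pi$ and $q\,\omega(s_2)<1/2-\pi$. By (\ref{equClose}) and (\ref{equInfinity}), the set $\{Q_{n,\bbe}\le1/2,\ s\le s_2\}$ is nonempty, lies in $s\ge s_1$, and is bounded in $(a,\bga+\bb)$. The same is true for $Q_{\bbe}$. So S-fits exist and are bounded. They satisfy $Q=\min Q(\cdot,\cdot,s)=1/2$, a property that passes to the limit by Lemma \ref{LemUniform}.
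\end{proof}

\begin{lemma}\label{LemLocal}
On compact sets of $(\bbe,a,\log s)$ we have $\|\Psi\|\le C\|\bb\|$. If $(\bbe_j,a_j,s_j)\to(\bbe_0,a_0,s_0)$ and $\bbe_j\ne\bbe_0$, then
\begin{equation*}
\liminf_j\|\Psi(\bbe_j,a_j,s_j)\|/\|\bb_j\|>0.
\end{equation*}
This remains true if the censoring mechanism depends on $j$ and $\pi_j\to0$.
\end{lemma}

\begin{proof}
Using two independent copies of $\bx$, we can write
\begin{equation}
\bG(t)=\frac{1}{2R(t)}E[(\bx_1-\bx_2)K(t,\bx_1)K(t,\bx_2)\,\Omega(t)],\label{equPairs}
\end{equation}
where $\Omega(t)=f(t+z_1)S(t+z_2)-f(t+z_2)S(t+z_1)$. We have
\begin{equation*}
\int|\Omega|\,dt\le(\|f'\|_1+\|f\|_\infty)|z_1-z_2|,
\end{equation*}
which proves the upper bound. For the lower bound we may suppose that $\bb_j/\|\bb_j\|\to\bth$. For fixed $\bx_1,\bx_2$, the ratio $\Omega/\|\bb_j\|$ tends in $L^1(dt)$ to $\bth^\top(\bx_1-\bx_2)fA$. By dominated convergence,
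\begin{equation*}
\frac{\bth^\top\Psi(\bbe_j,a_j,s_j)}{\|\bb_j\|}\to\int w\,hAV\,dt=\int e\,d(AV),
\end{equation*}
where $w$, $e$ and $K$ are now evaluated at $(\bbe_0,a_0,s_0)$ and
\begin{equation}
V(t)=\min_mE[(\bth^\top\bx-m)^2K(t,\bx)].\label{equV}
\end{equation}
The function $V$ is positive and nonincreasing, and $A$ is positive and strictly decreasing. By Lemma \ref{LemScore}, the limit is negative.

Suppose that the censoring mechanism varies and $\pi_j\to0$. The inequality $\pi_j\ge E[\{1-K_j(t,\bx)\}S(t+z)]$ shows that $K_j(t,\bx)\to1$ in probability, and $\bar F$ is within $\pi_j$ of the distribution of $u-z$. The same calculation then applies with limit $K\equiv1$.
\end{proof}

\begin{lemma}\label{LemReduction}
Assume \ref{A4}. There is $d_1>0$ such that, with probability tending to one, (\ref{equTwoSided}) holds for all $\|\bb\|\le d_1$. If $\bbe_0$ is the only root, then (\ref{equTwoSided}) holds in the same sense for all $\bbe$, and (\ref{equRootn}) holds.
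\end{lemma}

\begin{proof}
Let $(a,\bga)$ be a stationary point of $Q_{n,\bbe}(\cdot,\cdot,s)$. Let $\bar\bx$ be the sample mean, $\bx^\circ=\bx-\bar\bx$ and $a'=a+\bga^\top\bar\bx$. Stationarity and Taylor's formula give
\begin{equation}
\Psi_n(\bbe,a',s)=\left\{\frac1s\int_0^1E_{n,\bbe}\left[\bx^\circ\bx^{\circ\top}\psi'\left(\frac{\tr-a'-t\,\bga^\top\bx^\circ}{s}\right)\right]dt\right\}\bga.\label{equTaylor}
\end{equation}
If $(\bbe,a,\bga)$ is close to $(\bbe_0,a_s^*,\bz)$ and $n$ is large, the matrix in braces is close to $s^{-1}E\psi'((u-a_s^*)/s)\,\mathrm{Var}(\bx)$, which is positive definite. By Lemma \ref{LemBounded}, the S-fits are as close as we wish to $(a_0,\bz,s_0)$ when $\|\bb\|\le d_1$, $d_1$ is small and $n$ is large. Lemmas \ref{LemUniform} and \ref{LemLocal} now give (\ref{equTwoSided}) on this ball.

Lemma \ref{LemBounded} also gives $\|\hat\bga_n(\bbe)+\bb\|\le C_1$ for all $\bbe$. This proves the upper bound for $\|\bb\|\ge d_1$ and the lower bound for $\|\bb\|\ge2C_1$. The population S-fits with $d_1\le\|\bb\|\le2C_1$ form a compact set. If $\bbe_0$ is the only root, $\|\bga\|$ has a positive minimum on this set, and the lower bound follows there too.

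The correction at $(\hat a_n(\bbe_0),\bbe_0)$ is $O_p(n^{-1/2})$ by (\ref{equTwoSided}). So is the correction at the S-estimator. Therefore $\tilde\bbe-\bbe_0=O_p(n^{-1/2})$ and $(\tilde\mu,\hat s_n(\tilde\bbe))\to(a_0,s_0)$ in probability.

Consider the MM step and write $\bar W=W(\bar a,\bar\bga+\tilde\bbe-\bbe_0,k\hat s_n(\tilde\bbe))$. For any admissible local minimum, (\ref{equClose}) gives $\bar W\ge1/2-\pi-o_p(1)$, and $1/2-\pi>q$ if $\pi+q<1/2$. For a global minimum it gives $\bar W\ge\omega(ks_0)-\pi-o_p(1)$, and $\omega(ks_0)-\pi>q\,\omega(ks_0)$ by \ref{A4}. In both cases (\ref{equInfinity}) shows that $(\bar a,\bar\bga)$ is bounded with probability tending to one. By Lemmas \ref{LemUniform} and \ref{LemBounded}(i), it tends to $(a^*_{ks_0},\bz)$. Then (\ref{equTaylor}) and the upper bound of Lemma \ref{LemLocal} give $\|\bar\bga\|\le C\|\tilde\bbe-\bbe_0\|+O_p(n^{-1/2})$.
\end{proof}

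\begin{proof}[Proof of Theorem \ref{TeoMonotone}]
By Lemma \ref{LemSign} there is no root other than $\bbe_0$. The result follows from Lemma \ref{LemReduction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoLight}]
Assumption \ref{A4} holds for small $\pi$, so it is enough to exclude false roots. Suppose that there are censoring mechanisms with $\pi_j\to0$ and roots $\bbe_j\ne\bbe_0$, with S-fits $(a_j,\bz,s_j)$. The population form of (\ref{equClose}), together with (\ref{equInfinity}) and Lemma \ref{LemBounded}(i), implies that $(a_j,\bb_j,s_j)\to(a_0,\bz,s_0)$. Since $\Psi(\bbe_j,a_j,s_j)=\bz$, this contradicts Lemma \ref{LemLocal}.
\end{proof}

\begin{remark}\label{RemHalf}\normalfont
The bound $\pi<1/2$ for continuous covariates cannot be raised. Let $x,u,u'$ be independent standard normal variables, $y=\beta_0x+u$ and $c=\beta_0m+u'$, with $m<0$. Then \ref{A1}-\ref{A3} and \ref{B1} hold, and $P(\delta=1|x)=p(x)=S(\beta_0(x-m)/\sqrt2)$. For all sufficiently negative $\beta$ the residuals are ordered like the $x_i$. The KM mass of the largest one is then $\prod_{i<n}\{1-\delta_{(i)}/(n-i+1)\}$. This tends in probability to $\exp(-\int ph\,dx)$: the factors with $x_{(i)}\le T$ converge by the law of large numbers, and minus the logarithm of the others has mean at most $2\int_T^\infty ph\,dx$. As $\beta_0\to\infty$, both this limit and $\pi$ tend to $S(m)>1/2$. For large $\beta_0$, with probability tending to one, the horizontal line through the largest residual thus has scale zero, and all these values of $\beta$ solve (\ref{equS}). Taking $m$ close to $0$ makes $\pi$ close to $1/2$.
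\end{remark}

\subsection{Inconsistency of the S- and MM-estimators}
\label{AppIncons}

\begin{theorem}\label{TeoCounter}
Let $k\ge1$ and $\eta>0$. The parameters of the model (\ref{equExample}) can be chosen so that \ref{A1}-\ref{A4} hold, $\pi<\eta$, and the following event has probability at least $1-\eta$ for some $d_0>0$ and all large $n$. Equation (\ref{equS}) has a solution, and every solution, as well as every MM-estimate computed from a solution, is at distance at least $d_0$ from $\beta_0$. In particular, (\ref{equIncons}) holds.
\end{theorem}

We fix successively a small $d\le1/8$, a small $\ve$, a large $L$, and $\tau\in[-\tau_0,\tau_0]$, where $\tau_0$ is an absolute constant given in Lemma \ref{LemNoZero}. Then we let $n\to\infty$. Unless stated otherwise, $C$ and $\kappa$ do not depend on $(\ve,L,\tau)$. A quantity is called \textit{negligible} if it is $O(L^{-j})$ for every $j$ as $L\to\infty$, uniformly in $\tau$. Here $b=\beta-1$, $a_0=0$ and $s_0\approx1.548$.

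For a distribution function $F$, consider the equations
\begin{equation*}
\int\psi\left(\frac{t-a}{s}\right)dF=0,\qquad\int\rho\left(\frac{t-a}{s}\right)dF=\frac12 .
\end{equation*}
Their Jacobian at $(0,s_0)$ and the standard normal is nonsingular. If $F$ is uniformly close to the standard normal on $[-2,2]$, they have a unique solution in a small neighborhood of $(0,s_0)$, and this solution is Lipschitz in $F$ for the supremum norm on $[-2,2]$. We choose the neighborhood so that $[a-s,a+s]\subset(-2,2)$ and $\chi\ge\kappa$ on $[1/2,1]$.

For $|b|\le d$, the distribution $\bar F$ is within $O(\ve+|b|)$ of the standard normal in total variation. Let $(a(\beta),s(\beta))$ be the solution for $\bar F$, and $(a_n(\beta),s_n(\beta))$ the solution for the KM distribution. We write $\Psi(\beta)$ and $\Psi_n(\beta)$ for the covariances at these values. Then
\begin{equation}
\Psi(\beta)=E[x\xi],\qquad\Psi_n(\beta)=\frac1n\sum_{i=1}^nx_i\xi_i,\label{equXi}
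\end{equation}
where $\xi_i=\delta_i\chi_n(r_i)+(1-\delta_i)e_n(r_i)$, and $\chi_n$, $e_n$ are the sample versions of $\chi$, $e$. The scores $\xi$ and $\xi_i$ are bounded and vanish for residuals outside $[-2,2]$.

We need two lemmas on the population and three on the sample.

\begin{lemma}\label{LemFalse}
(i) Every root satisfies $|b|\le C\ve$.

(ii) There is a closed interval $\mathcal I\subset(1-C\ve,1)$, independent of $(L,\tau)$, on which $\Psi'\le-\kappa$, and $\Psi$ has a zero $\beta_*$ in its interior.
\end{lemma}

\begin{proof}
(i) Under $H_\beta$, the distribution of $(\tr+bx,x)$ is within $4\ve$ of that of $(u,U)$ in total variation. As in the proof of Theorem \ref{TeoLight}, a root and its S-fit satisfy $(a,b,s)\to(0,0,s_0)$ as $\ve\to0$, uniformly in $(L,\tau)$. So a root has $|b|\le d$ and $\Psi(\beta)=0$.

Suppose that $\ve\le|b|\le d$. A remote residual is the minimum of $u-bx$ and $c-\beta x$. Up to terms with Gaussian tails, the first equals $-bL$, and the second equals $-\beta L$, $(1/2-\beta)L$ or $-bL$. Hence it falls in $[-2,2]$ with negligible probability. By (\ref{equXi}), $\Psi(\beta)=E[U\chi(u-bU)]+O(\ve)$. The expectation is at least $\kappa|b|$ in absolute value, because $EU=0$ and $E\psi'(u/s_0)>0$. This proves (i).

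(ii) Put $K_0(t,U)=1-\ve+\ve S(t+\beta U-2)$ and
\begin{equation*}
N_0=(1-\ve)E[K_0f(t+bU)],\qquad R_0=(1-\ve)E[K_0S(t+bU)]+\ve^2 .
\end{equation*}
Let $h_0=N_0/R_0$. Compute $a$, $s$, $e$ and $w$ from the distribution with hazard $h_0$, and define
\begin{equation*}
\Psi_0(\beta)=(1-\ve)\int w\,E[UK_0\{f(t+bU)-h_0S(t+bU)\}]\,dt .
\end{equation*}

Let $\beta$ range over a compact subset of $[1-d,1)$. For $-L/4\le t\le2$, the functions $N$ and $R$ and their $\beta$-derivatives differ negligibly from those of $N_0$ and $R_0$. The term $\ve^2$ is the mass of the remote observations with $J=L+\tau$. For $t<-L/4$ we have $R\ge\kappa$ and $\partial_\beta R=O(L)$, while $N+|\partial_\beta N|$ has a negligible integral. The remote contribution to $E[x\xi]$ and its derivative are also negligible, since they involve only the densities of remote residuals on $[-2,2]$. Applying (\ref{equCond}) to the central observations, we conclude that $\Psi\to\Psi_0$ and $\Psi'\to\Psi_0'$ uniformly as $L\to\infty$.

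The function $\Psi_0$ is continuously differentiable in $(b,\ve)$ near $(0,0)$. At $\ve=0$ it equals $E[U\chi(u-bU)]$, whose derivative at $b=0$ is $-E\chi'(u)/3<0$. So $\Psi_0'\le-2\kappa$ for $|b|\le d$ and small $\ve$. At $b=0$ we have $(1-\ve)(f-h_0S)=\ve^2h_0/EK_0$. Putting $\bar U(t)=E[UK_0]/EK_0$, we obtain
\begin{equation*}
\Psi_0(1)=\ve^2\int wh_0\bar U\,dt=\ve^2\int e\,d\bar U .
\end{equation*}
Now $E[UK_0]=\ve E[US(t+U-2)]$ is negative, and its derivative $-\ve E[Uf(t+U-2)]$ is negative for $t<2$. Also, $EK_0$ is positive and decreasing. Hence $\bar U$ is strictly decreasing on the support of $e$, and $-C\ve^2\le\Psi_0(1)<0$. It follows that $\Psi_0(1+b_0)=0$ for some $b_0\in[-C\ve^2,0)$. Take $\mathcal I=[1+2b_0,1+b_0/2]$.
\end{proof}

The next lemma shows that the remote observations hold the fit close to the candidate line. We use the coordinates $v_0=a$ and $v_1=a+\gamma L$.

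\begin{lemma}\label{LemAnchor}
Let $|b|\le C\ve$ and $s\in[1,2k]$. On the square $|v_0|,|v_1|\le d$, the Hessian of $Q_\beta(\cdot,\cdot,s)$ with respect to $(v_0,v_1)$ is at least $\kappa\,\mathrm{diag}(1,\ve)$. Outside this square, $Q_\beta(a,\gamma,s)>Q_\beta(a(\beta),0,s)$.
\end{lemma}

\begin{proof}
Under $H_\beta$ and given $B=j$, the distribution of $(\tr,U)$ is within $O(\ve)$ of that of $(u,U)$ in total variation. For $j=0$ this holds because the probability of censoring and $b$ are $O(\ve)$. For $j=1$, with probability $1-O(\ve)$ the residual is censored below $-L/4$, and $\tr$ is then drawn from a distribution within $O(\ve)$ of $\bar F$. In particular $a(\beta)=O(\ve)$. We can write
\begin{equation*}
Q_\beta(a,\gamma,s)=(1-\ve)Q^0(v_0,\gamma)+\ve Q^1(v_1,\gamma),\qquad\gamma=(v_1-v_0)/L,
\end{equation*}
where $Q^0$ and $Q^1$ and their first two derivatives differ uniformly by $O(\ve)$ from those of $E\rho((u-v-\gamma U)/s)$. This function has a unique nondegenerate minimum at the origin and tends to $1$ at infinity. The bound on the Hessian follows, for $d$ small. Moreover, with $\varrho=\min(1,\|(v,\gamma)\|)$,
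\begin{equation*}
Q^j(v,\gamma)-Q^j(0,0)\ge2\kappa\varrho^2-C\ve\varrho\ge\kappa\varrho^2-C\ve^2 ,
\end{equation*}
while $Q^j(a(\beta),0)-Q^j(0,0)=O(\ve^2)$. Outside the square we therefore have $Q_\beta(a,\gamma,s)-Q_\beta(a(\beta),0,s)\ge\kappa\ve d^2-C\ve^2>0$.
\end{proof}

We now turn to the sample. A \textit{crossing} is a slope $\beta_{ij}$ at which a censored residual $r_i$ equals an uncensored residual $r_j$. Almost surely, distinct pairs give distinct slopes. Between crossings the imputation weights are constant and $\Psi_n$ is continuously differentiable. At a crossing, $\Psi_n$ equals one of its one-sided limits $\Psi_n(\beta\pm)$. Conditioning on observation $1$ and on $x_2$, we see that on the event $\{\delta_1=0,\delta_2=1\}$ the subdensity of $\beta_{12}$ is at most
\begin{equation}
E\left[(1-\delta_1)\,|x_1-x_2|\,f(r_1+bx_2)\right].\label{equCross}
\end{equation}
Restrictions on $(x_1,x_2,r_1)$ can be inserted in this expectation.

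Let $\mathcal E_n(\beta)$ be the event that $(a_n,s_n)$ is defined at $\beta\pm$ and that at least $\kappa n$ central uncensored residuals, not counting a crossing pair, lie in $[1/2,1]$. With probability tending to one, it holds simultaneously for all $|b|\le d$.

\begin{lemma}\label{LemSmall}
Let $\beta$ be fixed, or let $\beta=\beta_{12}$ and condition on the first two observations. If $|b|\le d$, then for all $t>0$
\begin{equation*}
P\left(|\Psi_n(\beta\pm)|\le t,\ \mathcal E_n(\beta)\right)\le Cn^{1/2}t .
\end{equation*}
\end{lemma}

\begin{proof}
Condition on $(r_i,\delta_i,B_i)$ for the remaining observations. This determines the event $\mathcal E_n(\beta)$ and all the scores $\xi_i$, and it leaves the $U_i$ independent. For a central uncensored residual in $[1/2,1]$ we have $\xi_i\ge\kappa$. The conditional density of $U_i$ is then proportional to $f(r_i+bU)K(r_i,U)$ on $[-1,1]$, so it is bounded by $C$. If independent variables have densities bounded by $C$, any linear combination with coefficient vector of Euclidean norm one has density bounded by $\sqrt2C$ \citep[Theorem 1.2]{rudelson2015}. By (\ref{equXi}), the conditional density of $\Psi_n(\beta\pm)$ is at most $Cn^{1/2}$.
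\end{proof}

\begin{lemma}\label{LemZero}
With probability at least $1-C\ve^{1/2}-o(1)$, equation (\ref{equS}) has a solution in the interval $\mathcal I_n$ with endpoints $\beta_*\pm(\ve n)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $v=x$ if the observation is central or if $|r|\le2$ for some $\beta\in\mathcal I$, and let $v=0$ otherwise. Remote observations make a negligible contribution to $Ev^2$, so $Ev^2\le2$. For $\beta\in\mathcal I$ we can replace $x$ by $v$ in (\ref{equXi}). Since $R(2)\ge\kappa$, the differences $\chi_n-\chi$ and $e_n-e$ are bounded by a constant times (\ref{equKM}). The functions $\chi$ and $e$ have variation at most $C$. Therefore, with probability tending to one,
\begin{equation*}
\sup_{\mathcal I}|\Psi_n-\Psi|\le C\{Z_n(1)+Z_n(v)+1/n\}.
\end{equation*}
By (\ref{equVC}), Markov's inequality and Lemma \ref{LemFalse}, $\Psi_n$ has opposite signs at the endpoints of $\mathcal I_n$ with probability at least $1-C\ve^{1/2}-o(1)$. In that case, either $\Psi_n$ has a zero in $\mathcal I_n$, or zero lies between the one-sided limits at a jump. We show that the second possibility is unlikely.

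A crossing at a residual larger than $2$ causes no jump. Any other crossing changes the size of one risk set by one, and this size is at least $\kappa n$. So $\hat S$ on $(-\infty,2]$, $a_n$, $s_n$, $\chi_n$ and $e_n$ change by at most $Cn^{-2}$, apart from the shift in the position of one atom. The score of the censored observation $i$ changes by at most $C/n$, and every other score by at most $Cn^{-2}$. Since $P_n|v|\le2$ with probability tending to one, the jump is at most $C(1+|x_i|)n^{-2}$.

For two central observations, (\ref{equCross}) is at most $C\ve$. If observation $2$ is remote and $r_1\le2$, then $f(r_1+bx_2)$ is negligible. If observation $1$ is remote and observation $2$ is central, then $|r_1|\ge|b|L/2$ except with negligible probability, and (\ref{equCross}) is again negligible. Summing over the pairs and using Lemma \ref{LemSmall}, the probability of a jump across zero is at most
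\begin{equation*}
n^2\cdot C\ve|\mathcal I_n|\cdot Cn^{1/2}n^{-2}+o(1)\le C\ve^{1/2}+o(1).
\end{equation*}

It remains to show that a zero $\beta_n\in\mathcal I_n$ of $\Psi_n$ solves (\ref{equS}). By Lemma \ref{LemAnchor}, $(a(\beta_*),0)$ is the unique minimum of $Q_{\beta_*}(\cdot,\cdot,s(\beta_*))$, with a positive definite Hessian. Since $\partial_sQ_{\beta_*}<0$ there, $(a(\beta_*),0,s(\beta_*))$ is the only S-fit of $H_{\beta_*}$, and the system $\partial_aQ=\partial_\gamma Q=Q-1/2=0$ has a nonsingular Jacobian at this point. By Lemma \ref{LemUniform}, the sample system at $\beta_n$ has at most one solution in a fixed neighborhood for large $n$. Both $(a_n(\beta_n),0,s_n(\beta_n))$ and, by Lemma \ref{LemBounded}, every S-fit of $H_{n,\beta_n}$ are such solutions. Hence $\hat\gamma_n(\beta_n)=0$.
\end{proof}

\begin{lemma}\label{LemNoZero}
There are $\tau\in[-\tau_0,\tau_0]$ and $d_1>0$ such that, with probability tending to one, (\ref{equS}) has no solution with $|b|\le d_1$.
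\end{lemma}

\begin{proof}
Let $V$ be given by (\ref{equV}) with $\theta=1$, and put $\Gamma(\tau)=\int\psi'(t/s_0)f(t)V(t)\,dt$. As $L\to\infty$, $V(t)/L^2$ tends to $p_0p_1/(p_0+p_1)$, where $p_0=1+O(\ve)$ and $p_1=\ve^2ES(t+U-\tau)$. The convergence is uniform for $|t|\le2$ and bounded $\tau$. Hence $\Gamma(\tau)/(\ve L)^2\to\Gamma_0(\tau)+O(\ve)$, where
\begin{equation*}
\Gamma_0(\tau)=\int\psi'(t/s_0)f(t)\,ES(t+U-\tau)\,dt .
\end{equation*}
As $\tau\to\infty$, $\Gamma_0$ tends to $E\psi'(u/s_0)>0$. As $\tau\to-\infty$, the normalized weight $f(t)ES(t+U-\tau)$ on $[-s_0,s_0]$ concentrates exponentially fast near $-s_0$. Since $\psi'<0$ on $(-1,-5^{-1/2})$, $\Gamma_0$ is eventually negative. Fix $\tau_0$ with $\Gamma_0(-\tau_0)<0<\Gamma_0(\tau_0)$. For small $\ve$ and large $L$, we can then choose $\tau\in[-\tau_0,\tau_0]$ with $\Gamma(\tau)=0$.

From now on the model is fixed, and constants in this proof may depend on it. By Lemma \ref{LemReduction}, the solutions with $|b|\le d_1$ are uniformly within $O_p(n^{-1/2})$ of $1$, and they are zeros of $\Psi_n$. It suffices to show that, for every $M$, the probability of a zero with $|b|\le Mn^{-1/2}$ tends to zero.

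Write $\Psi_n=\sum_j\nu_j\chi_n(r_j)$, where the sum is over the uncensored residuals and $\nu_j=E_{n,\beta}[x^\circ I(\tr=r_j)]$ is constant between crossings. The KM formula gives
\begin{equation*}
n\nu_j=x_j^\circ+\frac{E_{n,\beta}[x^\circ I(\tr\ge t)]-P_n[x^\circ I(r\ge t)]}{R_n(t)}\quad\text{at }t=r_j .
\end{equation*}
Under $H_{\beta_0}$, $\tr$ and $x$ are independent. By Lemma \ref{LemUniform}, $n\nu_j=x_j-\mu(r_j)+o_p(1)$, uniformly for $|b|\le Mn^{-1/2}$ and $|r_j|\le2$, where $\mu(t)=E[x|c-x>t]$. Between crossings,
\begin{equation*}
\Psi_n'=-\frac1{s_n}\sum_j\nu_j\psi'(t_j)\,(x_j+a_n'+s_n't_j),\qquad t_j=\frac{r_j-a_n}{s_n},
\end{equation*}
and $a_n'$, $s_n'$ are bounded by implicit differentiation. We have $E[\delta\{x-\mu(u)\}|u]=0$, so the terms containing $a_n'$ and $s_n'$ tend to zero. The remaining term tends to
\begin{equation*}
-s_0^{-1}E[\delta x\{x-\mu(u)\}\psi'(u/s_0)]=-\Gamma(\tau)/s_0=0 .
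\end{equation*}
Thus, for every $\eta'>0$, with probability tending to one $|\Psi_n'|\le\eta'$ at all slopes with $|b|\le Mn^{-1/2}$ that are not crossings.

Cover this interval with a grid of mesh $n^{-2}$. If $\Psi_n$ has a zero, then at some grid point or crossing a one-sided limit of $|\Psi_n|$ is at most $\eta'n^{-2}$. There are at most $CMn^{3/2}$ grid points. By (\ref{equCross}), the expected number of crossings has the same bound. By Lemma \ref{LemSmall}, the probability of a zero is at most $CM\eta'+o(1)$, and $\eta'$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoCounter}]
We have $q=0$ and $\pi\le3\ve$, so \ref{A1}-\ref{A4} hold. For $\ve$ small, Lemmas \ref{LemZero} and \ref{LemNoZero} prove the assertions about the solutions of (\ref{equS}). When a solution exists, the minimizers defining the S-estimator are exactly the solutions. It remains to consider the MM step.

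Let $\beta$ be a root and $s=ks(\beta)$. Let $(a,\gamma)$ be a stationary point of $Q_\beta(\cdot,\cdot,s)$ whose value does not exceed the value at $(a(\beta),0)$. We claim that
\begin{equation}
|\gamma|\le|b|/2 .\label{equMM}
\end{equation}
By Lemmas \ref{LemFalse} and \ref{LemAnchor}, $(v_0,v_1)$ lies in the square. So $|\gamma|\le2d/L$, and (\ref{equMM}) holds if $|b|L\ge1$.

Suppose that $|b|L<1$, and apply the population form of (\ref{equTaylor}). Here $a'=(1-\ve)v_0+\ve v_1$, so the segment of integration stays in the square. Lemma \ref{LemAnchor} gives $|\Psi(\beta,a',s)|\ge\kappa\ve L^2|\gamma|$. We bound $\Psi$ from above using (\ref{equPairs}), noting that $R\ge\kappa$ on the support of $w$. Pairs from the same group contribute at most $C|b|$. A pair from different groups has probability at most $2\ve$. For $t\ge-L/4$ its remote member has $K\le2\ve$, and the integral of $|\Omega|$ over $t<-L/4$ is $|b|$ times a negligible quantity, because $|z_1|,|z_2|\le2$. Hence $|\Psi(\beta,a',s)|\le C|b|(1+\ve^2L^2)$, and
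\begin{equation*}
|\gamma|\le C|b|\left(\ve+\frac1{\ve L^2}\right)\le\frac{|b|}2 .
\end{equation*}

Finally, take any sequence of solutions $\tilde\beta$ of (\ref{equS}) with $|\tilde\beta-1|\ge d_1$, and any corresponding MM steps $(\bar a,\bar\gamma)$. They are bounded, by (\ref{equClose}) and (\ref{equInfinity}) with $q=0$. By Lemmas \ref{LemUniform} and \ref{LemBounded}, each limit point consists of a root with $|b|\ge d_1$ and a stationary point to which (\ref{equMM}) applies. Almost surely for large $n$, all these MM-estimates therefore satisfy $|\bar\beta-1|\ge d_1/3$. The theorem follows with $d_0=d_1/3$.
\end{proof}

\end{document}
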